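# ON THE SIZE OF RESOLVING SETS FOR REVERSE CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

We ask how many linearized problems are needed to construct a resolving set for Strekalovsky's global search strategy. Suppose that the constraint function is smooth and strongly convex with a fixed condition number $\kappa$, and that the linearized problems are solved exactly over a polytope with at most $m$ vertices. Then the worst-case answer for randomized procedures is $m^\kappa$, up to logarithmic factors in $m$ and the accuracy. The upper bound does not depend on the dimension.

## 1. Introduction

A local method applied to the reverse convex problem

$$f(x)\downarrow\min,\qquad x\in S\subset R^n,\quad g(x)\ge 0, \tag{P}$$

with $g$ convex, usually stops at a critical point $z$ on the surface $g=0$. To leave this point, the global search strategy of [18, 19] selects points $v^1,\dots,v^N$ on the surface and maximizes each $\langle\nabla g(v^i),x\rangle$ over $\{x\in S\mid f(x)\le f(z)\}$. Roughly speaking, the selection is a *resolving set* if these linearized problems expose the nonoptimality of $z$ whenever $z$ is not an approximate solution.

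The convergence theorem of [18] assumes that resolving sets can be constructed; see [21] for related work on quadratic $g$. As observed in [18], a single point suffices to expose nonoptimality, but that point is obtained from a better feasible solution, which is what one is looking for. How large must a resolving set be when it is built from $g$ and the answers to linearized problems alone?

The available estimates have the dimension in the exponent. A uniform approximation of the level surface with accuracy $\varepsilon$ takes of order $\varepsilon^{-(n-1)/2}$ points [10]. Over a polytope with $m$ vertices, probing and inner approximation [9, 13] examine facets, whose number can be of order $m^{\lfloor n/2\rfloor}$. The polynomial bounds of [12, 15] require fixed rank and additional structure. When all vertices lie on a sphere, they can be recovered with $m\,2^{O(\min\{m,n\})}$ linear problems [4], which improves on [16]. For general convex bodies, polynomially many oracle calls determine the maximum of the norm only within a factor of order $\sqrt{n/\ln n}$ [7]. We know of no published bound polynomial in both $m$ and $n$.

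This paper shows that, for smooth strongly convex $g$, the correct exponent is the *condition number* $\kappa$ of $g$. For fixed $\kappa$ and up to logarithmic factors, $m^\kappa$ exactly solved linearized problems suffice in every dimension (Theorem 3.2). No randomized procedure does better in the worst case (Theorem 4.1). For a positive definite quadratic $g$, the number is thus almost linear in $m$.

Section 2 proves a separation lemma and derives two results that involve no accuracy parameter. Section 3 gives the main construction, and then a version for nonpolyhedral problems that costs an extra factor of about $n$. Section 4 contains the lower bound.

## 2. Resolving sets and separation from a finite set

Let $n\ge2$, let $g:R^n\to R$ be differentiable with $\inf g<0$, and put
$$D(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .$$
We assume throughout that

$$\tfrac12|x-y|^2\le D(x,y)\le\tfrac\kappa2|x-y|^2\qquad\forall x,y. \tag{C}$$

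A $\mu$-strongly convex function with $L$-Lipschitz gradient satisfies (C) with $\kappa=L/\mu$ after division by $\mu$. We may choose the scalar product, so every positive definite quadratic has $\kappa=1$.

Let $f_*>-\infty$ be the value of (P). Fix $z\in S$ with $g(z)=0$, and set $\zeta:=f(z)$. We assume that $\{x\in S\mid f(x)\le\zeta\}$ is compact and denote its convex hull by $K$. Put
$$V(\beta):=\sup\{g(x)\mid x\in S,\ f(x)\le\beta\},$$
so that $V(\zeta)=\max_K g$.

For $c\neq0$, the maximizer $v$ of $\langle c,\cdot\rangle$ on $\{g\le0\}$ satisfies $g(v)=0$, and $\nabla g(v)$ is a positive multiple of $c$. Choosing points on the level surface is therefore the same as choosing directions $c^1,\dots,c^N$ in the linearized problem

$$\langle c,x\rangle\uparrow\max,\qquad x\in S,\quad f(x)\le\zeta. \tag{2.1}$$

We suppose that the solver returns an exact solution $u(c)$, which is an extreme point of $K$ and depends measurably on $c$. Write $u^i:=u(c^i)$ and
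$$\psi(u):=\max_{g(v)=0}\langle\nabla g(v),u-v\rangle,\qquad \eta:=\max_i\psi(u^i),\qquad\varphi(z):=\max_K\psi .$$
In the terminology of [18, Section 4], the directions give a *strictly resolving set* with parameters $\Delta,\varepsilon,\Theta$ if $f(z)>f_*+\Delta$ implies

$$\eta>0,\qquad \eta>\Theta\varphi(z)-\varepsilon. \tag{2.2}$$

The set is *weakly resolving* if only the first inequality is required.

**LEMMA 2.1.** *Let $R>0$ bound the diameter of $K$, and put $\chi:=\min_{g(v)=0}|\nabla g(v)|$ and $\Theta:=(1+\kappa R/(2\chi))^{-1}$. If $0<\varepsilon<V(\zeta)$ and $g(u^i)\ge V(\zeta)-\varepsilon$ for some $i$, then (2.2) holds.*

*Proof.* Convexity gives $\psi\le g$, so $\varphi(z)\le V(\zeta)$. Let $v$ be the projection of $u=u^i$ onto $\{g\le0\}$. Then $u-v$ is a positive multiple of $\nabla g(v)$, and $|u-v|\le|u-z|\le R$. By (C),
$$g(u)\le|\nabla g(v)|\,|u-v|+\tfrac\kappa2|u-v|^2\le\Theta^{-1}\langle\nabla g(v),u-v\rangle .$$
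Hence $\eta\ge\Theta(V(\zeta)-\varepsilon)$, which implies (2.2). $\square$

*Remark 2.2.* The convergence theorem of [18] assumes that $S$ is convex, $f$ is continuous, and

$$\forall y\in S \text{ with } g(y)=0\quad\exists h\in S:\ \langle\nabla g(y),h-y\rangle>0. \tag{H}$$

Then $V(f_*+\Delta)>0$ for every $\Delta>0$; see part (2) of the proof of [18, Theorem 2.10]. So, for $\varepsilon<V(f_*+\Delta)$, any directions that produce an $\varepsilon$-maximizer of $g$ on $K$ give a strictly resolving set.

The exponent $\kappa$ enters through the following form of the interpolation inequality for smooth strongly convex functions [20].

**LEMMA 2.3.** *Let $q=x-y$, $p=\nabla g(x)-\nabla g(y)$ and $D=D(x,y)$. Then $|p|^2\le2\kappa D\le\kappa^2|q|^2$. Moreover, there is a vector $w$ such that for all $\xi\in R^n$ and $t\ge0$,*

$$\tfrac t2|p|^2-\langle\xi,p\rangle\le-\kappa\big(\langle\xi,q\rangle-tD\big)+(\kappa-1)\big(-\langle\xi,w\rangle-\tfrac t2|w|^2\big). \tag{2.3}$$

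*Proof.* Both claims follow once we find $w$ with
$$p=\kappa q+(\kappa-1)w,\qquad |p|^2+(\kappa-1)|w|^2\le2\kappa D.$$
If $\kappa=1$, then $p=q$ and we take $w=0$. Otherwise, [14, Theorem 2.1.5] applied to $g-\frac12|\cdot|^2$ gives $|p-q|^2\le(\kappa-1)(2D-|q|^2)$. Therefore
$$|p-\kappa q|^2+(\kappa-1)|p|^2=\kappa|p-q|^2+\kappa(\kappa-1)|q|^2\le2\kappa(\kappa-1)D,$$
and $w=(p-\kappa q)/(\kappa-1)$ works. $\square$

When $y$ is fixed, we denote these objects by $q_x,p_x,D_x,w_x$.

Let $X$ be a nonempty finite set. For $x\in X$ and $\xi\in R^n$ define

$$s(x,\xi):=\max\Big\{0,\ \max_{x'\in X\setminus\{x\}}\frac{\langle\xi,x'-x\rangle}{D(x',x)}\Big\},\qquad c(x,\xi):=\xi+s(x,\xi)\nabla g(x). \tag{2.4}$$

Geometrically, we follow a ray from $\nabla g(x)$ to the boundary of its cell in the Bregman Voronoi diagram of $X$ [6]. An *$X$-direction* is the random vector $c(x,\xi)$, where $x$ is uniform on $X$ and $\xi$ is an independent standard Gaussian vector. It is nonzero almost surely.

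**LEMMA 2.4.** *Let $|X|=k$, $y\notin X$ and $g(y)\ge\max_Xg$. Then an $X$-direction $c$ satisfies*

$$\langle c,y\rangle>\max_{x\in X}\langle c,x\rangle \tag{2.5}$$

*with probability at least $(2k)^{-\kappa}/(2\kappa)$.*

*Proof.* Let $\gamma$ be the standard Gaussian measure. Given $c$ and $s\ge0$, put $F(u):=\langle c,u\rangle-sg(u)$. If $c=\xi+s\nabla g(b)$ for some point $b$, then

$$F(u)-F(b)=\langle\xi,u-b\rangle-sD(u,b). \tag{2.6}$$

(1) For $x\in X$, let $E_x:=\{\xi\mid\langle\xi,y-x\rangle>s(x,\xi)D(y,x)\}$. Take $\xi\in E_x$, $s=s(x,\xi)$ and $c=c(x,\xi)$. By (2.6), $F(y)>F(x)\ge F(x')$ for all $x'\in X$. Thus $\langle c,y-x'\rangle>s(g(y)-g(x'))\ge0$, and (2.5) holds. It remains to bound $\sum_x\gamma(E_x)$ from below.

(2) Consider the nonzero linear forms $\tau_x(\xi):=\langle\xi,q_x\rangle/D_x$. They are pairwise distinct, because $D(y+te,y)/t$ strictly increases in $t>0$ for every $e\ne0$. Hence the disjoint sets
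$$A_x:=\{\xi\mid\tau_x(\xi)>0,\ \ \tau_x(\xi)>\tau_{x'}(\xi)\ \ \forall x'\ne x\}$$
have total measure at least $1/2$. Define the linear map $T_x\xi:=\xi-\tau_x(\xi)p_x$. We claim that $T_xA_x\subset E_x$.

Let $\xi\in A_x$, $s=\tau_x(\xi)$ and $c=\xi+s\nabla g(y)=T_x\xi+s\nabla g(x)$. Formula (2.6) with $b=y$ gives $F(x)=F(y)>F(x')$ for $x'\ne x$. With $b=x$ these relations read
$$\langle T_x\xi,y-x\rangle=sD(y,x),\qquad\langle T_x\xi,x'-x\rangle<sD(x',x).$$
So $s(x,T_x\xi)<s$, and $T_x\xi\in E_x$.

(3) By (C),
$$|\det T_x|=\big|1-\langle p_x,q_x\rangle/D_x\big|=D(y,x)/D(x,y)\ge1/\kappa .$$
Put $a:=\sqrt{2\ln 2k}$ and $G:=\{\xi\mid\langle\xi,w_x\rangle\ge-a|w_x|\ \ \forall x\in X\}$. Each of these $k$ conditions fails with probability at most $\frac12e^{-a^2/2}$, so $\gamma(G)\ge3/4$.

Let $\xi\in A_x\cap G$ and $t=\tau_x(\xi)$. The first term on the right of (2.3) vanishes, and therefore
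$$\tfrac12\big(|T_x\xi|^2-|\xi|^2\big)\le(\kappa-1)\big(at|w_x|-\tfrac12t^2|w_x|^2\big)\le(\kappa-1)\ln2k .$$
A change of variables gives $\gamma(E_x)\ge\kappa^{-1}(2k)^{1-\kappa}\gamma(A_x\cap G)$. Since $\sum_x\gamma(A_x\cap G)\ge1/4$, averaging over $x$ completes the proof. $\square$

**THEOREM 2.5.** *For any set $X$ of $m$ points in $\{g\le0\}$, there are $N=O(\kappa^2n(2m)^\kappa\ln2m)$ directions $c^i$ such that*

$$\operatorname{conv}X\subset\Big\{y\ \Big|\ \langle c^i,y\rangle\le\max_{x\in X}\langle c^i,x\rangle,\ i=1,\dots,N\Big\}\subset\{g\le0\}. \tag{2.7}$$

*Proof.* The $\varepsilon$-net theorem [5] states that $O(d\pi^{-1}\ln\pi^{-1})$ independent samples meet, with probability at least $1/2$, every set of probability at least $\pi\le1/2$ in a suitably measurable family of VC dimension $d$. The sets of directions defined by (2.5) are preimages of homogeneous open halfspaces of $R^{n+1}$ under $c\mapsto(c,\max_X\langle c,\cdot\rangle)$, so $d\le n+1$. By Lemma 2.4, those with $g(y)>0$ have probability at least $\pi=(2m)^{-\kappa}/(2\kappa)$. $\square$

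These directions serve simultaneously for all $S$ and $f$ such that $\operatorname{conv}X$ contains the extreme points of $K$ lying in $\{g\le0\}$. Indeed, if $g(u^i)\le0$ for all $i$, then (2.7) gives $V(\zeta)\le0$.

**THEOREM 2.6.** *Let $K$ be a polytope with $m$ vertices. Start with $X=\{u(c)\}$ for any $c$. Repeatedly draw an $X$-direction $c$ and add $u(c)$ to $X$. The expected number of linearized problems solved until $X$ contains an exact maximizer of $g$ on $K$ is at most $(2m)^{\kappa+1}$.*

*Proof.* Let $y$ be a maximizing vertex. While $y\notin X$, inequality (2.5) forces $u(c)\notin X$. By Lemma 2.4, the expected number is at most $1+\sum_{k<m}2\kappa(2k)^\kappa\le(2m)^{\kappa+1}$. $\square$

This procedure has no parameters, but its analysis pays separately for every new vertex. We next remove the extra factor $m$.

## 3. Construction of resolving sets

Let an integer $m\ge1$ and numbers $R,\varepsilon>0$ be given. Set
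$$\lambda:=\ln4m,\qquad\Lambda:=e^\kappa(4m)^{\kappa-1},$$
$$t_0:=0,\qquad t_1:=(\kappa R)^{-2},\qquad t_{j+1}:=\Big(1+\frac1{12\kappa\lambda}\Big)t_j\quad(j\ge1),\qquad h_j:=t_{j+1}-t_j .$$
Let $J$ be the first index with $\varepsilon t_J>3\lambda$. Then

$$J=O\big(\kappa\lambda\ln(2+\kappa^2R^2\lambda/\varepsilon)\big). \tag{3.1}$$

Let $B_j$ be a standard Brownian motion in $R^n$ at time $t_j$, and let $P$ be the law of $(B_j)_{j\le J}$. For $y\in R^n$, let $P_y$ be the law of the walk $c_j=t_j\nabla g(y)+B_j$. On paths up to time $j$, the density of $P_y$ with respect to $P$ is $\ell_j(y,c_j)$, where
$$\ell_j(y,c):=\exp\big(\langle\nabla g(y),c\rangle-\tfrac12t_j|\nabla g(y)|^2\big).$$
Given $y$ and a finite set $X$, we call $x\in X$ a *rival at time $j$* if $\langle c_j,x\rangle\ge\langle c_j,y\rangle-1$.

**LEMMA 3.1.** *Suppose that $|X|\le m$, and that $g(x)\le g(y)$ and $|x-y|\le R$ for all $x\in X$. There are events $G_0\supset\dots\supset G_J$, with $G_0$ certain, $G_j$ determined by $c_0,\dots,c_j$, and $P_y(G_J)\ge1/2$, such that on $G_j$ every rival $x$ at time $j$ satisfies*

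$$t_j\big(g(y)-g(x)\big)\le3\lambda,\qquad\ell_j(y,c_j)\le\Lambda\,\ell_j(x,c_j),\qquad h_j|p_x|^2\le1. \tag{3.2}$$

*Proof.* Write $B_i=c_i-t_i\nabla g(y)$. Let $G_j$ be the event that, for all $i\le j$ and $x\in X$,

$$\tfrac12\langle B_i,q_x\rangle-\tfrac14t_iD_x\le\lambda,\qquad-\langle B_i,w_x\rangle-\tfrac12t_i|w_x|^2\le\lambda. \tag{3.3}$$

Since $D_x\ge\frac12|q_x|^2$, the exponentials of both left sides are $P_y$-supermartingales starting at $1$. By the maximal inequality, each of these at most $2m$ processes ever exceeds $4m$ with probability at most $1/(4m)$. Hence $P_y(G_J)\ge1/2$.

For a rival $x$ at time $j$,
$$Z:=\langle B_j,q_x\rangle-t_jD_x=\langle c_j,x-y\rangle+t_j\big(g(y)-g(x)\big)\ge-1 .$$
The first inequality in (3.3) says that $Z/2+t_jD_x/4\le\lambda$. It follows that
$$t_j(g(y)-g(x))\le Z+1\le3\lambda,\qquad t_jD_x\le6\lambda.$$
By (2.3) and the second inequality in (3.3),
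$$\ln\frac{\ell_j(y,c_j)}{\ell_j(x,c_j)}=\tfrac12t_j|p_x|^2-\langle B_j,p_x\rangle\le-\kappa Z+(\kappa-1)\lambda\le\ln\Lambda .$$
Finally, $h_j|p_x|^2\le t_jD_x/(6\lambda)\le1$ for $j\ge1$. For $j=0$ we use $|p_x|\le\kappa R$. $\square$

By (3.2), the walk directed by a maximizer $y$ would find an $\varepsilon$-maximizer, but $y$ is unknown. We run instead a population of walks, each directed by its own current solution. A walk splits or dies only when that solution changes. This is a scheme of the "go with the winners" or Feynman–Kac type [1, 8], and its population estimate is the maximum likelihood bound used in universal coding [17].

**Branching procedure.**

*Step 0.* Generation $0$ consists of one particle at $c=0$, and $u(0)$ is any vertex of $K$. Set $j:=0$.

*Step 1.* For every particle $c$ of generation $j$, draw an independent standard Gaussian vector $\xi$ and solve (2.1) in the direction
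$$c':=c+h_j\nabla g(u(c))+\sqrt{h_j}\,\xi .$$

*Step 2.* For every such pair $c,c'$, compute
$$r:=\ell_{j+1}(u(c'),c')\big/\ell_{j+1}(u(c),c').$$
Independently place $\lfloor r\rfloor$ or $\lceil r\rceil$ particles at $c'$ in generation $j+1$, so that their mean number is $r$.

*Step 3.* Set $j:=j+1$. If $j<J$, return to Step 1. Otherwise output the solution found with the largest value of $g$.

Each linearized problem is accompanied by one evaluation of $g$ and $\nabla g$, and by $O(n)$ operations on real numbers.

**THEOREM 3.2.** *Let $K$ be a polytope with at most $m$ vertices and diameter at most $R$. One run solves at most $mJ$ linearized problems on average in Step 1. With probability at least $1/(20\Lambda J)$, it outputs a point $u$ with $g(u)>V(\zeta)-\varepsilon$.*

*Consequently, for $0<\beta\le1/2$, independent runs find such a point with probability at least $1-\beta$ using*

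$$O\big((4em)^\kappa J^2\ln(1/\beta)\big) \tag{3.4}$$

*linearized problems on average.*

*Proof.* (1) Associate with each particle the path of its ancestors. The move in Step 1 has density $\ell_{j+1}(u(c),c')/\ell_j(u(c),c)$ with respect to a step of $P$. Multiplying by $r$ and using induction, we obtain, for every measurable $\Phi\ge0$,

$$E\sum_{\text{generation }j}\Phi(c_0,\dots,c_j)=\int\Phi(c_0,\dots,c_j)\,\ell_j(u(c_j),c_j)\,dP. \tag{3.5}$$

Let $X$ be the vertex set of $K$. For $\Phi=1$, the right side is at most $\sum_{x\in X}\int\ell_j(x,c_j)\,dP\le m$. This proves the first claim.

(2) Let $y$ be a vertex maximizing $g$, and apply Lemma 3.1. Since $y\in K$, the vertex $u(c_j)$ is always a rival. Call a particle $c$ of generation $j$ *good* if its path belongs to $G_j$, and give it the weight
$$\omega:=\ell_j(y,c)/\ell_j(u(c),c).$$
Good particles have $\omega\le\Lambda$. Let $W_j$ be their total weight. Then $W_0=1$, and (3.5) gives $EW_j=P_y(G_j)\in[1/2,1]$.

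(3) Condition on the process up to generation $j$. Consider a good particle $c$ of weight $\omega$, and let $\omega'$ be the weight at its new position $c'$. With $p=p_{u(c)}$,
$$r\omega'=\omega\exp\big(-\sqrt{h_j}\,\langle p,\xi\rangle-\tfrac12h_j|p|^2\big).$$
Thus $E(r\omega')=\omega$ and, by (3.2), $E(r\omega')^2=\omega^2e^{h_j|p|^2}\le e\omega^2$. Given $c'$, the number of children has second moment at most $r^2+r$. So the total weight $\sigma$ of the good children satisfies
$$E\sigma\le\omega,\qquad E\sigma^2\le e\omega^2+\Lambda\omega\le4\Lambda\omega .$$
Different particles reproduce independently. The conditional mean of $W_{j+1}^2$ is therefore at most $W_j^2+4\Lambda W_j$, whence $EW_J^2\le1+4\Lambda J\le5\Lambda J$. By the Cauchy–Schwarz inequality,
$$\Pr(W_J>0)\ge(EW_J)^2/EW_J^2\ge1/(20\Lambda J).$$
For a good particle $c$ of generation $J$, (3.2) gives $g(y)-g(u(c))\le3\lambda/t_J<\varepsilon$. Taking $\lceil20\Lambda J\ln(1/\beta)\rceil$ runs yields (3.4). $\square$

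In the setting of Remark 2.2, the directions used in these runs form a strictly resolving set with probability at least $1-\beta$.

The exponent $\kappa$ persists when $K$ is not a polytope. We replace the vertex count by the following assumption.

(X) There is a nonempty set $X\subset\{g\le\varepsilon\}$ of at most $m$ points whose convex hull contains every extreme point $u$ of $K$ with $g(u)\le0$.

The next procedure is given $m$ but not $X$. The points of $X$ may lie outside $K$, in which case no linearized problem returns them. Let $R$ now bound the diameter of $\{g\le2\varepsilon\}$, and put $\delta:=(\kappa Rt_J+\sqrt{8nt_J})^{-1}$.

**Elimination procedure.**

*Step 0.* Let $Y$ be a maximal $\delta$-separated subset of $\{g=2\varepsilon\}$.

*Step 1.* Choose $y'$ uniformly in $Y$, draw a path from $P_{y'}$, and solve (2.1) for $c_1,\dots,c_J$. If some $g(u(c_j))>0$, stop.

*Step 2.* Delete every $y\in Y$ such that $\langle c_j,y-u(c_j)\rangle>\delta|c_j|$ for some $j$. If $Y$ is empty, stop. Otherwise return to Step 1.

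The path in Step 1 is the observation process of stochastic localization [11].

**THEOREM 3.3.** *Under (X), the procedure either finds $u\in S$ with $f(u)\le\zeta$ and $g(u)>0$, or proves that $V(\zeta)<2\varepsilon$. On average it solves*
$$O\big(n\,(4em)^\kappa J^2\ln(2+R/\delta)\big)$$
*linearized problems. If $2\varepsilon\le V(f_*+\Delta)$, their directions form a weakly resolving set.*

*Proof.* (1) Suppose that $Y$ becomes empty. Every $x$ with $g(x)=2\varepsilon$ is within $\delta$ of a deleted point, so $\langle c,x-u(c)\rangle>0$ for one of the directions used. Hence $K$ misses $\{g=2\varepsilon\}$. Since $K$ is convex and contains $z$, we get $V(\zeta)<2\varepsilon$. This outcome is impossible if $\zeta>f_*+\Delta$ and $2\varepsilon\le V(f_*+\Delta)$. The other outcome gives $\eta>0$, as in Lemma 2.1.

(2) Consider one pass through Steps 1 and 2. The path has law $\bar P:=|Y|^{-1}\sum_{y\in Y}P_y$. Let $\bar\ell_j$ be its density with respect to $P$ up to time $j$.

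For $y\in Y$, let $\tau=\tau_y\ge1$ be the first time at which $y$ has no rival in $X$. Let $E_y$ be the event that $\tau\le J$ and $|c_\tau|\le1/\delta$. On $E_y$, either the procedure stops in Step 1, or $u(c_\tau)\in\operatorname{conv}X$ and $y$ is deleted. Since $\tau$ is a stopping time,

$$\bar P(E_y)=\int_{E_y}\frac{\bar\ell_\tau}{\ell_\tau(y,c_\tau)}\,dP_y. \tag{3.6}$$

(3) Draw $y$ uniformly from $Y$, and then a path from $P_y$. The event $G_J$ of Lemma 3.1 has probability at least $1/2$. It implies $\tau\le J$, because $g(y)-g(x)\ge\varepsilon$ for $x\in X$. Each of the following statements fails with probability at most $1/8$.

(a) $|c_j|\le1/\delta$ for all $j\le J$. Here we use $|\nabla g(y)|\le\kappa R$ and Doob's inequality for $|B_j|^2$.

(b) $\ell_j(x,c_j)\le8m\,\bar\ell_j$ for all $j\le J$ and $x\in X$. Indeed, each ratio $\ell_j(x,c_j)/\bar\ell_j$ is a $\bar P$-martingale of mean $1$.

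(c) Whenever $j<\min\{\tau,J\}$ and $G_j$ holds, the ratio $\ell(y,\cdot)/\ell(x_j,\cdot)$ grows by a factor of at most $8eJ$ from time $j$ to time $j+1$. Here $x_j$ is the first rival at time $j$ in a fixed ordering of $X$. The factor has conditional mean $\exp(h_j|p_{x_j}|^2)\le e$, so Markov's inequality and a union bound apply.

With probability at least $1/8$, the event $G_J$ and (a)–(c) all hold. Then $E_y$ occurs, and (3.2) at time $\tau-1$ gives
$$\ell_\tau(y,c_\tau)\le8eJ\Lambda\,\ell_\tau(x_{\tau-1},c_\tau)\le64e\,m\Lambda J\,\bar\ell_\tau .$$
By (3.6), the average of $\bar P(E_y)$ over $Y$ is at least $\pi:=(512e\,m\Lambda J)^{-1}$.

(4) Regard $Y$ as empty once the procedure stops. Its initial size is $N_0\le(1+2R/\delta)^n$, and its expected size after $k$ passes is at most $N_0(1-\pi)^k$. The expected number of passes is thus at most
$$\sum_{k\ge0}\min\{1,N_0(1-\pi)^k\}\le(2+\ln N_0)/\pi .$$
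Each pass solves $J$ linearized problems. $\square$

*Remark 3.4.* Suppose that $K$ lies in an unknown simplex inside $\{g\le\varepsilon\}$. For fixed $\kappa$, Theorem 3.3 then needs only $n^{\kappa+1}$ linearized problems, up to logarithms, however many extreme points $K$ has. The theorem counts linearized problems only: unlike the branching procedure, this one stores a set whose size is exponential in $n$.

## 4. Optimality of the exponent

The lower bound hides one random vertex, as is customary in oracle arguments [4, 7]. The function $g$ is chosen so that this vertex becomes feasible although its norm is only about $\kappa^{-1/2}$ times that of the others.

**THEOREM 4.1.** *Fix $\kappa\ge1$. For all sufficiently large $m$, there are a dimension $n=O(\ln^3m)$, a linear $f$, a function $g$ satisfying (C), a point $z$ with $g(z)=0$, and a family of polytopes $S$ with the following properties.*

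(i) *For each member, (H) holds, $z$ is a local solution of (P), and $K$ has at most $m$ vertices and diameter at most $3$.*

(ii) *For one member, $z$ is a global solution and $V(\zeta)=0$. For all the others, both $f(z)-f_*$ and $V(\zeta)$ exceed $1/\ln m$.*

(iii) *Suppose that a randomized procedure learns about $S$ only through adaptively chosen problems (2.1), at any levels $\zeta$, and distinguishes the two cases with probability at least $2/3$ however the solver breaks ties. In the first case it solves on average at least*
$$a_\kappa\,m^\kappa/(\ln m)^{9\kappa}$$
*such problems, where $a_\kappa>0$ depends only on $\kappa$.*

*Proof.* Put $M:=\lfloor m/2\rfloor-1$, $l:=\ln M$ and $d:=\lceil l^3\rceil$. Let $\sigma(a)$ be the normalized measure of a cap $\{x\mid\langle c,x\rangle\ge a\}$, $|c|=1$, on the unit sphere of $R^d$. For $0<a<1$,

$$\frac1{2d}(1-a^2)^{(d-1)/2}\le\sigma(a)\le e^{-da^2/2}. \tag{4.1}$$

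The upper bound is [2, Lemma 2.2]. For the lower bound, the cap has at least the area of its base disc, while the sphere has area at most $2d$ times the volume of the unit $(d-1)$-ball.

(1) *The visible vertices.* Define $r_0>0$ by $dr_0^2/2=l-3\ln d$. Since $dr_0^4\to0$, (4.1) gives $\sigma(r_0)\ge d^2/(4M)$ for large $m$. Take a $1/d$-net of the sphere with at most $(3d)^d$ points. The probability that $M$ independent uniform points miss one of the corresponding caps is at most $(3d)^de^{-d^2/4}<1$.

Hence there is a set $X$ of $M$ unit vectors whose convex hull $Q_0$ contains the ball of radius $r:=r_0-1/d$ about the origin. Moreover,

$$dr^2/2\ge l-3\ln d-1. \tag{4.2}$$

Define
$$g_0(x):=\tfrac12(|x|^2-1)+\tfrac{\kappa-1}2\operatorname{dist}(x,Q_0)^2 .$$
Half the squared distance to a convex set is convex and has a $1$-Lipschitz gradient. Thus $g_0$ satisfies (C). Also $g_0\le0$ on $Q_0$.

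(2) *The hidden vertex.* Put $s:=\sqrt{2\ln(10M)/d}$ and $\rho:=\kappa^{-1/2}+2s$. Then $sl\to\sqrt2$, so $s>1/\ln m$ for large $m$.

Let $y$ be uniform on the sphere of radius $\rho$. Call $y$ *admissible* if $\langle y/\rho,x\rangle\le s$ for all $x\in X$. By (4.1), this has probability at least $9/10$. For admissible $y$ we have $\rho-s\le\operatorname{dist}(y,Q_0)\le\rho$, and so

$$s\le\tfrac12\big(\kappa(\rho-s)^2-1\big)\le g_0(y)\le\tfrac12(\kappa\rho^2-1)<\tfrac12 . \tag{4.3}$$

Since $\rho^{-2}\ge\kappa(1-4\sqrt\kappa\,s)$ and $sl$ is bounded, (4.1) and (4.2) give, for each fixed $c$,

$$\Pr\big(\langle c,y\rangle>r|c|\big)\le\pi:=e^{-dr^2/(2\rho^2)}=O_\kappa\big(d^{3\kappa}M^{-\kappa}\big). \tag{4.4}$$

(3) *The problems.* In the variables $(x,\theta)\in R^d\times R$, set
$$f:=\theta,\qquad g:=g_0(x)+\theta+\tfrac12\theta^2,\qquad S:=Q\times[-1,1],\qquad z:=(x^1,0).$$
Here $x^1\in X$ is fixed, and $Q$ is either $Q_0$ or $Q_y:=\operatorname{conv}(X\cup\{y\})$ with $y$ admissible. The function $g$ satisfies (C). The polytope $K=Q\times[-1,0]$ has at most $m$ vertices and diameter at most $3$.

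On $Q$ we have $-1/2\le g_0<1/2$. Thus every point of $S$ with $g=0$ has $|\theta|<1$ and $\partial g/\partial\theta>0$, which gives (H).

Next, $\nabla g_0(x^1)=x^1$, and $\langle x^1,x-x^1\rangle<0$ for every other vertex $x$ of $Q$. So $x^1$ is a local maximizer of $g_0$ on $Q$, and $z$ is a local solution of (P).

For $Q=Q_0$, no point with $\theta<0$ is feasible, and $V(\zeta)=0$. For $Q=Q_y$, (4.3) shows that $(y,-s)$ is feasible and that $V(\zeta)\ge s$. This proves (i) and (ii).

(4) *The count.* Problem (2.1) splits into a known problem in $\theta$ and the maximization of some $\langle c,x\rangle$ over $Q$. Let the solver give for $Q_y$ the same answer as for $Q_0$ whenever that answer remains optimal. This is so if $\langle c,y\rangle\le r|c|$.

Run the procedure on $Q_0$, let $T$ be the expected number of linearized problems, and draw $y$ independently. By (4.4), the probability that $y$ is inadmissible or changes an answer is at most $1/10+\pi T$. So with probability at least $2/3-1/10-\pi T$, the point $y$ is admissible and the procedure wrongly declares $z$ optimal for $Q_y$. This probability is at most $1/3$, whence $T\ge7/(30\pi)$. $\square$

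*Remark 4.2.* A weakly resolving set with $\Delta=1/\ln m$ distinguishes the two cases, so the lower bound applies to its construction and use. On the same family, Theorem 3.2 with $R=3$ and $\varepsilon=1/\ln m$ needs $O_\kappa(m^\kappa(\ln m\,\ln\ln m)^2)$ linearized problems. The exact power of the logarithm is left open.

*Remark 4.3.* By (4.4), every polyhedron between $Q_0$ and $\{g_0\le0\}$ has at least $9/(10\pi)$ facets. Hence the exponent in Theorem 2.5 is optimal as well. Also, since $\kappa$ is arbitrary, the vertices of a polytope cannot in general be listed with a number of linear problems polynomial in $m$ and $n$. Theorems 2.6 and 3.2 therefore could not have been obtained by enumerating vertices.

## 5. Conclusion

For a reverse convex problem with a smooth strongly convex $g$ of fixed condition number $\kappa$ and exactly solved linearized problems, we have shown the following, up to logarithmic factors.

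(i) Any $m$ points of $\{g\le0\}$ lie in a polyhedron with $nm^\kappa$ facets that is contained in $\{g\le0\}$.

(ii) If $K$ has at most $m$ vertices, a randomized procedure approximately maximizes $g$ on $K$ with $m^\kappa$ linearized problems, in any dimension. Under the regularity assumptions of [18], this yields a strictly resolving set with high probability.

(iii) Under the same regularity assumptions and (X), an average of $nm^\kappa$ linearized problems yields a weakly resolving set, even if $K$ is not a polytope.

(iv) The exponent $\kappa$ cannot be lowered.
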